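# On the Limits of Data Reduction for Discrete Data under the Logarithmic Norm Relative Entropy Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-law families are known to have sufficient statistics of fixed dimension with respect to the likelihood built from the logarithmic norm relative entropy (LNRE), which has tuning parameters $\alpha$ and $\beta$. We study how much such statistics reduce a discrete sample when $\beta>0$ and the likelihood uses the empirical mass function. Suppose that $\beta$ is not an integer. For a model on a finite set whose likelihood ratios separate points, we prove that every LNRE-sufficient statistic determines the entire histogram of a sample of size $n$ with probability $1-O(n^{-1/2+\varepsilon})$. The exponent $1/2$ is optimal. With the same probability, the generalized Rao-Blackwell theorem leaves every symmetric estimator unchanged. We then consider the discrete Student's family with $\nu$ degrees of freedom, with $\alpha=\beta-2/(\nu+1)$ and $\beta>3/(\nu+1)$. Storing its two-dimensional minimal sufficient statistic exactly, with a fixed success probability, takes $O(\log n)$ bits for integer $\beta$ and at least $n^{1/(2\nu+4)-\varepsilon}$ bits for non-integer $\beta$. The exact order is $n^{1/(\nu+2)}\log n$ for every non-integer rational $\beta$, and for all but countably many $\beta$.

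**Keywords:** Data reduction, divergence, generalized sufficiency, Pila-Wilkie theorem, Rao-Blackwell theorem, Student's distribution.

## 1 Introduction

Many robust estimators are obtained by minimizing a divergence between the data and a parametric model. Such a minimization can be read as the maximization of a generalized likelihood function. The logarithmic norm relative entropy (LNRE) of Ghosh and Basu [7] gives a two-parameter class of these functions, indexed by $(\alpha,\beta)$. The choice $\beta=1$ corresponds to the logarithmic density power divergence (LDPD). For other values of $\beta$, each observation is weighted by a power of the estimated density.

Each generalized likelihood has its own sufficient statistics. Gayen and Kumar [6] introduced this notion and studied it for the density power divergence and the LDPD, and Singh, Sahoo and Hazra [16] added a notion of completeness. Singh, Ghosh and Hazra [15] extended the sufficiency theory to the LNRE. They showed that their power-law $\mathcal M^{(\alpha,\beta)}$-family has a sufficient statistic $\overline f/\overline h$ whose dimension does not grow with the sample size, and that this statistic is minimal for regular families ([15], Theorems 4.2 and 4.3). They also proved a Rao-Blackwell theorem for LNRE-sufficient statistics ([15], Theorem 5.2). For discrete data, they take the empirical mass function as the density estimate.

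These results have the same form for every $\beta$, which suggests that the data reduction available at $\beta=1$ persists as $\beta$ varies. On a discrete sample space, however, dimension alone does not measure reduction (see Andersen [1]). One must ask which samples the statistic merges, or how many bits it occupies. Hayashi and Tan [11] studied the latter question for classical sufficiency, and Hao and Orlitsky [9] studied it for the profile of a sample. We know of no such lower bound for the LNRE likelihood. We show that the reduction can collapse as soon as $\beta$ leaves the integers. For discrete data and $\beta>0$, our contributions are the following.

- For non-integer $\beta$ and any point-separating model on $m\ge3$ points, every sufficient statistic identifies all but a fraction $O(n^{-1+\varepsilon})$ of the histograms. It identifies the histogram of an i.i.d. sample with probability $1-O(n^{-1/2+\varepsilon})$. Both exponents are optimal. Thus, to first order, a separating $\mathcal M^{(\alpha,\beta)}$-family allows no more reduction than the full multinomial model.
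- Under the same assumptions, Rao-Blackwellization changes a symmetric estimator only on an event of vanishing probability.
- For the discrete Student's family, with $\alpha$ matched to $\nu$ and $\beta$ as in [15], the minimal sufficient statistic needs $O(\log n)$ bits if $\beta$ is an integer, and at least a fixed power of $n$ bits otherwise. We find the exact order for every non-integer rational $\beta$ and for all but countably many $\beta$.

The closest earlier work on the underlying arithmetic is that of Harrison [10]. He proved that, for irrational $c$, sums of a fixed number of $c$-th powers of integers are almost all distinct, up to reordering. We follow his strategy of combining o-minimal point counting with functional transcendence. For rational exponents, we use the independence of radicals due to Besicovitch [3] and Mordell [13]. Our statistic is a ratio of weighted sums, so a coincidence between two of its values is a bilinear equation. The main new step is a rigidity lemma for this equation (Lemma 3.3), which serves both kinds of exponent.

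Section 2 collects definitions and the results that we quote. Section 3 contains the algebraic lemmas. The lower bound for finite supports is proved in Section 4 and applied to Rao-Blackwellization in Section 5. Section 6 treats the discrete Student's family, and Section 7 concludes.

## 2 Preliminaries

Let $S\subset\mathbb R$ be finite or countable, and let $\mathcal P=\{f_\lambda:\lambda\in\Lambda\}$ be a family of strictly positive mass functions on $S$. The *histogram* of a sample $y_1^n\in S^n$ is $N=(N_x)_{x\in S}$, where $N_x$ counts the observations equal to $x$. Throughout, $\alpha,\beta>0$ and $\widehat g(x)=N_x/n$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model, the tuning parameters and $\varepsilon$, but not on $n$.

For $\alpha\neq\beta$, the LNRE likelihood of [15] is
$$
\mathcal L_{\mathcal{RE}}^{(\alpha,\beta)}(y_1^n;\lambda)=\frac1{\alpha-\beta}\log\sum_{x\in S}\Big(\frac{N_x}{n}\Big)^{\beta}f_\lambda^{\alpha-\beta}(x)-\frac1\alpha\log\sum_{x\in S}f_\lambda^\alpha(x). \tag{1}
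$$
For $\alpha=\beta$, the first term is replaced by $\sum_xN_x^\beta\log f_\lambda(x)/\sum_xN_x^\beta$. This is its limit after a term free of $\lambda$ is removed.

**Definition 2.1** ([6, 15]). A statistic $U$ is *sufficient* if, for any two samples with the same value of $U$, the difference of their likelihoods (1) is constant in $\lambda$. A sufficient statistic is *minimal* if it is a function of every sufficient statistic.

**Definition 2.2** ([15]). For $\alpha\ne\beta$, $\mathcal P$ is an *$\mathcal M^{(\alpha,\beta)}$-family* if $f_\lambda(x)\propto[h(x)+w(\lambda)^Tf(x)]^{1/(\alpha-\beta)}$, where $w$ and $f$ take values in $\mathbb R^d$. The statistic of [15] is then
$$\overline f/\overline h=\sum_xN_x^\beta f(x)\Big/\sum_xN_x^\beta h(x).$$

**Definition 2.3.** The family $\mathcal P$ is *separating* if $f_\lambda(x)/f_\lambda(x')$ is non-constant in $\lambda$ whenever $x\ne x'$. A histogram $N$ is *ambiguous* for $U$ if some sample with histogram $N$ has the same value of $U$ as a sample of the same size with a different histogram.

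The histogram is always sufficient. A sufficient statistic improves on it only by making some histograms ambiguous. The next proposition reduces the study of all sufficient statistics to that of a single ratio.

**Proposition 2.1.** *Let $\mathcal P$ be separating on $S=\{x_1,\dots,x_m\}$, and write $N_i=N_{x_i}$. There exist $h_1,\dots,h_m>0$ and distinct reals $t_1,\dots,t_m$ such that every sufficient statistic determines $R(N)$, where*
$$
R(u)=\frac{\sum_i h_it_iu_i^\beta}{\sum_i h_iu_i^\beta},\qquad u\in[0,\infty)^m\setminus\{0\}. \tag{2}
$$

**Proof:** Fix $\lambda_0$. For $\alpha\ne\beta$, put $h_i=f_{\lambda_0}^{\alpha-\beta}(x_i)$ and $t_i(\lambda)=f_\lambda^{\alpha-\beta}(x_i)/h_i$. For $\alpha=\beta$, put $h_i=1$ and $t_i(\lambda)=\log[f_\lambda(x_i)/f_{\lambda_0}(x_i)]$. A sufficient statistic determines the difference between the likelihoods at $\lambda$ and $\lambda_0$. Hence it determines $R(N)$ for $t=t(\lambda)$, and by linearity for every $t$ in the span of these vectors. Since $\mathcal P$ is separating, the span lies in none of the hyperplanes $t_i=t_j$. It therefore contains a vector with distinct coordinates. $\square$

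We quote two results from real geometry. A *Nash function* on an open interval is a real-analytic function that is algebraic over the rational functions. Every infinite semialgebraic set contains a non-constant arc whose coordinates are Nash functions ([5], Proposition 2.9.10).

A set is *definable* if it can be described using real constants, polynomials, $\exp$, inequalities, Boolean operations and quantifiers over $\mathbb R$. These sets form an o-minimal structure [17]. The *height* of a rational point is the largest absolute value among the numerators and denominators of its coordinates in lowest terms. We need the following special case of the Pila-Wilkie theorem.

**Proposition 2.2** ([14], Theorem 1.9). *Let $\{\mathcal D_z\}$ be the sections of a definable set, and let $\varepsilon>0$. There is a constant $C$, independent of $z$ and $n$, such that every $\mathcal D_z$ containing no infinite semialgebraic set has at most $Cn^\varepsilon$ rational points of height at most $n$.*

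## 3 Linear relations among non-integer powers

Put $X_i=h_iN_i^\beta$ and $Z_j=h_j(N_j')^\beta$. Then $R(N)=R(N')$ if and only if
$$
\sum_{i,j}(t_i-t_j)X_iZ_j=0. \tag{3}
$$
The first two lemmas will split (3) into several shorter equations. Both are known: for the first, see [3, 13], and the second is a simple instance of the functional transcendence in [2, 10]. We include their short proofs.

**Lemma 3.1.** *Let $F\subset\mathbb R$ be a field and $b\ge1$ an integer. Let $r_1,\dots,r_k>0$ satisfy $r_i^b\in F$, and $r_i/r_j\notin F$ for $i\ne j$. Then $r_1,\dots,r_k$ are linearly independent over $F$.*

**Proof:** Let $r>0$ satisfy $r^b\in F$, and let $e$ be its degree over $F$. All conjugates of $r$ have modulus $r$, so its minimal polynomial has constant term $\pm r^e$. Thus $r^e\in F$, the minimal polynomial is $z^e-r^e$, and $r$ has trace zero unless $r\in F$. Now divide a linear relation by $r_i$ and take the trace from $F(r_1,\dots,r_k)$ to $F$. This shows that the $i$-th coefficient is zero. $\square$

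**Lemma 3.2.** *Let $\beta$ be irrational, and let $u_1,\dots,u_k$ be positive, pairwise non-proportional Nash functions on an interval. Then $u_1^\beta,\dots,u_k^\beta$ are linearly independent over $\mathbb R$.*

**Proof:** Suppose not. Take a shortest non-trivial relation with coefficients in the fraction field of the Nash functions, which is closed under differentiation. Dividing by one term gives $1+\sum_i b_iv_i^\beta=0$, where the sum is non-empty, $b_i\ne0$, and each $v_i$ is non-constant. Differentiation gives a shorter relation, so $b_i'/b_i=-\beta v_i'/v_i$ for each $i$. Regard $b_i$ and $v_i$ as meromorphic functions on a compact Riemann surface, and compare the residues of $db_i/b_i$ and $-\beta\,dv_i/v_i$ at a zero of $v_i$. The first is an integer and the second is a non-zero integer multiple of $\beta$, a contradiction. $\square$

**Definition 3.1.** Distinct elements $e_1,\dots,e_m$ of an abelian group form a *Sidon tuple* if $e_i-e_j=e_k-e_l$ with $i\neq j$ implies $\{i,j\}=\{k,l\}$.

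For a Sidon tuple, a non-zero element has at most two representations as $e_i-e_j$. If there are two, each is the reverse of the other. We allow this because groups of exponent two arise when, for example, $\beta=1/2$.

**Lemma 3.3.** *Let $m\ge3$, and let $t_1,\dots,t_m$ be distinct reals. There is a non-zero homogeneous real polynomial $\Psi$, depending only on $t_1,\dots,t_m$, with the following property. Let $X\in(0,\infty)^m$ satisfy $\Psi(X)\ne0$, and let $Z\in[0,\infty)^m$ have non-empty support $J$. Let $e_1,\dots,e_m$ be a Sidon tuple in an abelian group $G$, and let $e_j'\in G$ for $j\in J$. If*
$$
\sum_{(i,j):\ j\in J,\ e_i+e_j'=\gamma}(t_i-t_j)X_iZ_j=0\qquad\text{for every }\gamma\in G, \tag{4}
$$
*then $Z$ is a multiple of $X$.*

**Proof:** Let $\delta_i$ be the $i$-th unit vector. Consider the finitely many subspaces $V\subset\mathbb R^m$ spanned by at most $m-2$ vectors of the forms
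$$\delta_i\qquad\text{and}\qquad(t_k-t_j)\delta_i+(t_i-t_j)\delta_k.$$
For each $V$, choose linearly independent $\xi,\eta\in V^\perp$, and define the non-zero polynomial
$$
\Psi_V(X)=\sum_{i<k}(t_i-t_k)(\xi_i\eta_k-\xi_k\eta_i)X_i^2X_k^2 .
$$
Consider also the finitely many $m\times m$ matrices whose entries are $0$ or of the form $(t_i-t_j)X_i$. Let $\Psi$ be the product of all the $\Psi_V$ and of those determinants of these matrices that do not vanish identically.

**Step I.** We show that $J=\{1,\dots,m\}$ and that the $e'_j$ are distinct. Otherwise, there is $\gamma_0$ such that $J_0=\{j\in J:e_j'=\gamma_0\}$ is non-empty and $|J\setminus J_0|\le m-2$. Put $A=\sum_{j\in J_0}Z_j>0$ and $B=\sum_{j\in J_0}t_jZ_j$. Multiplying (4) at $\gamma=\gamma_0+e_i$ by $X_i$ gives
$$
X_i^2(At_i-B)+\sum_{j\in J\setminus J_0}\ \sum_{k:\ e_i-e_k=e_j'-\gamma_0}(t_k-t_j)X_iX_kZ_j=0,\qquad i=1,\dots,m.
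$$
View this as one vector equation. For fixed $j\in J\setminus J_0$, the element $e_j'-\gamma_0$ is non-zero. So the pairs $(i,k)$ that occur are none, one, or a pair and its reverse. The contribution of $j$ is therefore a multiple of $\delta_i$ or of $(t_k-t_j)\delta_i+(t_i-t_j)\delta_k$.

It follows that $(X_i^2(At_i-B))_i$ lies in one of the subspaces $V$. Hence
$$A\sum_i\xi_it_iX_i^2=B\sum_i\xi_iX_i^2,\qquad A\sum_i\eta_it_iX_i^2=B\sum_i\eta_iX_i^2 .$$
Since $A\neq0$, the determinant of this system in $(A,B)$ vanishes. That determinant is $\pm\Psi_V(X)$, a contradiction.

**Step II.** Let $E=\{e_1,\dots,e_m\}$ and $E'=\{e_1',\dots,e_m'\}$. We show that $E'=E+e_k'-e_k$ for every $k$. Both sides have $m$ elements, so otherwise $e_k'+e_i-e_k\notin E'$ for some $k$ and some $i\ne k$.

Form a square linear system in $Z$ as follows. Row $j\ne k$ is (4) at $\gamma=e_j'+e_k$, and row $k$ is (4) at $\gamma=e_k'+e_i$. The variable $X_k$ occurs only in the diagonal entries $(t_k-t_j)X_k$, $j\neq k$. The $k$-th diagonal entry is $(t_i-t_k)X_i$. Thus the coefficient of $X_k^{m-1}$ in the determinant is
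$$(t_i-t_k)X_i\prod_{j\ne k}(t_k-t_j)\neq0.$$
This determinant is a factor of $\Psi$, so it is non-zero at $X$. That forces $Z=0$, a contradiction.

**Step III.** By Step II, $E$ is invariant under translation by $(e_k'-e_k)-(e_l'-e_l)$. This element has $m\ge3$ representations as a difference in $E$, so it is zero. Hence $e_k'=\gamma_*+e_k$ for a fixed $\gamma_*$ and all $k$. For $i\ne j$, the Sidon property shows that only $(i,j)$ and $(j,i)$ occur in (4) at $\gamma=\gamma_*+e_i+e_j$. This gives $(t_i-t_j)(X_iZ_j-X_jZ_i)=0$, and so $Z$ is a multiple of $X$. $\square$

## 4 Lower bound for families with finite support

We first count the histograms that are ambiguous for $R$ in a cube of arbitrary position and size. The competing histogram need not lie in the cube.

**Proposition 4.1.** *Let $\beta>0$ be a non-integer, let $m\geq3$, and let $R$ be as in (2). For every $\varepsilon>0$, there is $C$ such that, for all $n\geq1$, $L\ge1$ and $\zeta\in\mathbb R^m$, at most $Cn^\varepsilon L^{m-2}$ histograms of size $n$ with $\max_i|N_i-\zeta_i|\le L$ are ambiguous for $R$.*

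**Proof:** On the hyperplane $\sum_iN_i=n$, a fixed non-zero homogeneous polynomial becomes a non-zero polynomial in $N_1,\dots,N_{m-1}$. It therefore vanishes at only $O(L^{m-2})$ histograms in the cube, and we may discard these. In particular, we may assume that all $N_i>0$. We treat rational and irrational $\beta$ separately.

**Case I:** Let $\beta=a/b$ in lowest terms, with $b\ge2$. The product of $\Psi(\rho_1X_1,\dots,\rho_mX_m)$ over all $b$-th roots of unity $\rho_i$ is a non-zero homogeneous polynomial in the quantities $X_i^b=h_i^bN_i^a$. Thus we may assume that $\Psi(X)\ne0$.

Let $F$ be the field generated over $\mathbb Q$ by the $h_i$ and $t_i$. Let $G$ be the multiplicative group of positive reals modulo the positive elements of $F$, and let $e_i$ be the class of $N_i^\beta$. Suppose that $R(N')=R(N)$, and let $e_j'$ be the class of $(N_j')^\beta$ when $N_j'>0$. By Lemma 3.1, equation (3) splits into the equations (4). If the $e_i$ form a Sidon tuple, then Lemma 3.3 makes $N'$ proportional to $N$, and hence equal to $N$.

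It remains to count the $N$ for which the Sidon property fails. Then $r^\beta\in F$ for one of finitely many monomials $r=\prod_iN_i^{k_i}$, each having at least two exponents equal to $\pm1$. Fix the monomial, call two such coordinates $u$ and $v$, and fix the other $m-2$ coordinates. This fixes $n'=u+v$. It suffices to show that $O(n^\varepsilon)$ pairs $(u,v)$ remain.

Since $F$ is finitely generated, its algebraic elements form a number field. Let $\Delta$ be the absolute value of its discriminant. A prime $p\nmid\Delta$ is unramified in this field, so $r^{a/b}\in F$ implies that $b$ divides the exponent of $p$ in $r$. Let $D\le\Delta n^{m}$ be the product of $\Delta$, $n'$ and the fixed coordinates. A prime $p\nmid D$ divides at most one of $u$ and $v$, so its exponents in both are multiples of $b$. With $d_0=\gcd(u,v)$, we can therefore write
$$
u/d_0=Ax^b,\qquad v/d_0=By^b,\qquad Ax^b+By^b=n'':=n'/d_0,
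$$
where $A$ and $B$ are free of $b$-th powers and have all their prime factors in $D$.

Write $\omega(k)$ for the number of distinct primes dividing $k$. Given $d_0$, which divides $n'$, there are at most $b^{2\omega(D)}$ choices of $(A,B)$. We finish with a classical congruence argument. The numbers $A,B,x,y$ are prime to $n''$, and $(x/y)^b\equiv-B/A \pmod{n''}$. This leaves at most $b^{\omega(n'')+1}$ residues for $x/y$. Two solutions with the same residue satisfy $n''\mid xy'-x'y$. All four numbers are positive and less than $\sqrt{n''}$, so $xy'=x'y$, and by coprimality the solutions agree. Since $b^{\omega(k)}$ and the number of divisors of $k$ are $O(k^{\eta})$ for every $\eta>0$, the required bound follows.

**Case II:** Let $\beta$ be irrational, and put $v=(1,\dots,1,1-m)$. Write $N=z+sv$, where $s=N_1$ and $z_1=0$. The histograms in the cube give $O(L^{m-2})$ values of $z$. After discarding the zeros of $\prod_{i<j}(N_i/v_i-N_j/v_j)$, we may assume that the numbers $z_i/v_i$ are distinct. It suffices to show that each such $z$ has $O(n^\varepsilon)$ ambiguous values of $s$, uniformly in $z$.

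Put $u(s)=z+sv$ and $X_i(s)=h_iu_i(s)^\beta$, on the interval where all $u_i(s)>0$. The linear functions $u_i$ have distinct roots, so no non-trivial monomial $\prod_iu_i^{k_i}$, $k_i\in\mathbb Z$, is constant on an interval. By Lemma 3.2, $\Psi(X(s))$ does not vanish identically on any interval. By Proposition 2.2, it has $O(n^\varepsilon)$ zeros in $\{1,\dots,n\}$, which we discard.

For a vector $y\ge0$ and an index set $J$, let $y_J$ be obtained by setting the coordinates outside $J$ to zero. Call $y\ne0$ *irreducible* if $R(y_J)\ne R(y)$ for every non-empty proper subset $J$ of its support. Let $\mathcal D_z$ consist of the real points $(s,y)$ such that

- $u(s)$ is positive and $\Psi(X(s))\ne0$;
- $y$ is an irreducible probability vector that is not proportional to $u(s)$;
- $R(y)=R(u(s))$.

These sets are the sections of a definable set.

Suppose that $N=u(s)$ has not been discarded and that $R(N')=R(N)$ for a histogram $N'\ne N$. Take a minimal non-empty subset $J$ of the support of $N'$ with $R(N'_J)=R(N)$. Normalizing $N_J'$ gives an irreducible probability vector $y$. It is not proportional to $N$, since either it has a zero coordinate or it equals $N'/n$. Thus $(s,y)$ is a rational point of $\mathcal D_z$ of height at most $n$. By Proposition 2.2, it is now enough to show that $\mathcal D_z$ contains no non-constant Nash arc.

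Let $\theta\mapsto(s(\theta),y(\theta))$ be such an arc. Shrinking its domain, we may assume that the support of $y$ is a fixed set $J$.

If $s$ is constant, then $\sum_{j\in J}h_j(t_j-\tau)y_j^\beta=0$ for the constant $\tau=R(u(s))$. By Lemma 3.2, the sum over each class of mutually proportional $y_j$ vanishes. Irreducibility leaves only one class. As $\sum_jy_j=1$, the vector $y$ is also constant, a contradiction.

If $s$ is not constant, let $G$ be the multiplicative group of positive Nash functions of $\theta$ modulo positive constants. Let $e_i$ be the class of $u_i(s(\theta))$, and let $e_j'$ be the class of $y_j(\theta)$. The $e_i$ are independent over $\mathbb Z$, so they form a Sidon tuple. By Lemma 3.2, the identity (3), with $Z_j=h_jy_j^\beta$, splits into the equations (4). Lemma 3.3 then makes $y$ proportional to $u(s)$, again a contradiction. $\square$

We can now state the first main result.

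**Theorem 4.1.** *Let $\alpha>0$, let $\beta>0$ be a non-integer, and let $\mathcal P$ be a separating family on $m\ge3$ points. For every $\varepsilon>0$, the following hold uniformly over all sufficient statistics $U$.*

1. *Only $O(n^{m-2+\varepsilon})$ histograms are ambiguous for $U$. Consequently, $U$ takes at least $\big(1-O(n^{-1+\varepsilon})\big)\binom{n+m-1}{m-1}$ values.*
2. *If the sample is i.i.d. from a fixed positive mass function $g$, not necessarily in $\mathcal P$, then its histogram is ambiguous for $U$ with probability $O(n^{-1/2+\varepsilon})$.*

**Proof:** By Proposition 2.1, a histogram that is ambiguous for $U$ is ambiguous for $R$. So we prove both bounds for $R$. The first is Proposition 4.1 with $L=n$, and distinct unambiguous histograms give distinct values of $U$.

For the second, take $\zeta=ng$ and $L=\sqrt n\log n$. By Hoeffding's inequality, $N$ leaves this cube with probability at most $2me^{-2(\log n)^2}$. By Stirling's formula, each histogram has probability $O(n^{-(m-1)/2})$. The ambiguous histograms in the cube therefore have total probability
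$$O\big(n^{\varepsilon/2}L^{m-2}n^{-(m-1)/2}\big)=O(n^{-1/2+\varepsilon}).\qquad\square$$

The next two examples show that the exponents are optimal and that integers must be excluded.

**Example 4.1.** Let $\alpha\ne\beta$, $m\geq3$ and $S=\{1,\dots,m\}$. Put $h(2)=2^{1-\beta}$, and $h(x)=1$ otherwise. Consider the separating family $f_\lambda(x)\propto[h(x)+\lambda xh(x)]^{1/(\alpha-\beta)}$, $\lambda>0$. The histograms
$$(a,2b,a,N_4,\dots,N_m)\quad\text{and}\quad(b,2a,b,N_4,\dots,N_m)$$
have the same size and the same value of $\overline f/\overline h$. Indeed, for both, the first three cells contribute $4(a^\beta+b^\beta)$ to the numerator and $2(a^\beta+b^\beta)$ to the denominator. For large even $n$, at least $cn^{m-2}$ histograms have this form with $a\ne b$. At least $cn^{(m-2)/2}$ of them lie within $\sqrt n$ of $(n/m,\dots,n/m)$. Under uniform $g$, these have total probability at least $cn^{-1/2}$.

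**Example 4.2.** Let $\beta$ be a positive integer, and consider an $\mathcal M^{(\alpha,\beta)}$-family on $m$ points with integer-valued $h$ and $f$. The vector $\sum_xN_x^\beta(h(x),f(x))$ is sufficient and takes $O(n^{\beta(d+1)})$ values. If $m-1>2\beta(d+1)$, the histogram is therefore ambiguous for it with probability tending to one.

For instance, take $f_\lambda(x)\propto(1+\lambda x)^{1/(\alpha-\beta)}$, $\lambda>0$, on $\{1,\dots,100\}$. The real-valued statistic $\overline f/\overline h$ takes $O(n)$ values at $\beta=1$ and $O(n^4)$ values at $\beta=2$. By Theorem 4.1, it takes $(1+o(1))\,n^{99}/99!$ values at $\beta=1.02$.

## 5 Limits of the generalized Rao-Blackwell theorem

Theorem 5.2 of [15] works with the deformed distribution $\widetilde f_\lambda(y_1^n)\propto\exp\mathcal L^{(\alpha,\beta)}_{\mathcal{RE}}(y_1^n;\lambda)$. It states that replacing $\widehat\lambda$ by $\widetilde\varphi(U)=\widetilde E_\lambda[\widehat\lambda\mid U]$, for a sufficient $U$, does not increase the variance. We bound the gain for estimators that are symmetric in the observations.

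**Theorem 5.1.** *Under the assumptions of Theorem 4.1, fix $\lambda$ and $\varepsilon>0$. There is an event $\mathcal A_n$, of probability $O(n^{-1/2+\varepsilon})$ under both $\widetilde f_\lambda$ and i.i.d. sampling from $f_\lambda$, outside which $\widetilde\varphi(U)=\widehat\lambda$ for every sufficient $U$ and every symmetric real-valued estimator $\widehat\lambda$. Moreover,*
$$
\widetilde{Var}_\lambda[\widehat\lambda]-\widetilde{Var}_\lambda[\widetilde\varphi(U)]\le Cn^{-1/4+\varepsilon}\Big(\widetilde E_\lambda\big[(\widehat\lambda-\widetilde E_\lambda\widehat\lambda)^4\big]\Big)^{1/2}.
$$

**Proof:** Let $\mathcal A_n$ be the event that $N$ is ambiguous for $R$. It is determined by $R(N)$, and hence by $U$. Outside $\mathcal A_n$, the value of $U$ determines $N$ and therefore $\widehat\lambda$. So $\widetilde\varphi(U)=\widehat\lambda$ there.

Since $m^{-\beta}\le\sum_x(N_x/n)^\beta\le m$, the likelihood is bounded uniformly in $n$ and the sample. Hence $\widetilde f_\lambda\le Cm^{-n}$. Both probability bounds now follow from the proof of Theorem 4.1, with $g$ uniform and with $g=f_\lambda$.

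The gain in variance equals $\widetilde E_\lambda[(\widehat\lambda-\widetilde\varphi(U))^2\mathbf 1_{\mathcal A_n}]$. As $\mathcal A_n$ is determined by $U$, this is at most $\widetilde E_\lambda[(\widehat\lambda-\widetilde E_\lambda\widehat\lambda)^2\mathbf 1_{\mathcal A_n}]$. The Cauchy-Schwarz inequality completes the proof. $\square$

In particular, the relative gain tends to zero along any sequence of symmetric estimators whose kurtosis under $\widetilde f_\lambda$ is bounded.

## 6 Lower bounds for the family of discrete Student's distributions

On an infinite support, the effect of a non-integer $\beta$ can be much larger. We show this for the integer-valued version of Example 4.1 of [15]. Fix $\nu>0$ and let
$$
f_\lambda(x)\propto\Big[1+\frac{(x-\mu)^2}{\nu\sigma^2}\Big]^{-\frac{\nu+1}2},\qquad x\in\mathbb Z,\quad\lambda=(\mu,\sigma^2)\in\mathbb R\times\mathbb R^+ .
$$
This is an $\mathcal M^{(\alpha,\beta)}$-family for $\alpha=\beta-2/(\nu+1)$. We assume that $\beta>3/(\nu+1)$, so that (1) is finite. Define
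$$
T=(T_1,T_2),\qquad T_r=\sum_xx^rN_x^\beta\Big/\sum_xN_x^\beta .
$$
Up to a factor free of the sample and a factor free of $\lambda$, the function $\exp[(\alpha-\beta)\mathcal L^{(\alpha,\beta)}_{\mathcal{RE}}]$ equals $\nu\sigma^2+\mu^2-2\mu T_1+T_2$. Two such functions of $\lambda$ are proportional exactly when their values of $T$ agree. Thus $T$ is minimal sufficient.

**Definition 6.1.** Let the sample be i.i.d. from a fixed member $g=f_\lambda$, and fix $\delta\in(0,1)$. The number of bits needed to store $T$ exactly with probability at least $\delta$ is
$$b_n=\log_2\min\{|\mathcal B|:P(T\in\mathcal B)\ge\delta\}.$$

By minimality, every sufficient statistic needs at least $b_n$ bits. Constants in this section may also depend on $\lambda$ and $\delta$.

We first prove an anticoncentration bound that needs no linear independence of the numbers $k^\beta$. The pigeonhole step goes back to Bloch and Pólya [4]. Higher-order differences were used to produce many distinct sums in [8], and the relation between anticoncentration and the number of subset sums is studied in [12].

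**Lemma 6.1.** *Let $\beta>0$ be a non-integer, and let $K$ be a large integer. Consider a tree with edge set $E$ whose vertex set contains $\{1,\dots,7K\}$ and is contained in $\{1,\dots,14K\}$. Write $a_e,b_e$ for the ends of $e$, and put $\Phi(z)=\sum_{e\in E}z_e(a_e^\beta-b_e^\beta)$. If $\xi$ is uniform on $\{0,1\}^E$, then*
$$
\sup_{v}P(\Phi(\xi)=v)\le\exp\big(-c\sqrt K/(\log K)^{3/2}\big),
$$
*where $c>0$ depends only on $\beta$.*

**Proof:** Let $k=\lfloor\frac12\sqrt{K/\log K}\rfloor$. There are $2^K$ polynomials of degree less than $K$ with coefficients in $\{0,1\}$. Their vectors of derivatives of orders $0,\dots,k-1$ at $1$ take at most $(K^k+1)^k<2^K$ values. Subtract two polynomials with the same vector, and divide by a power of the variable. This gives a polynomial $q$ of degree less than $K$, with coefficients in $\{0,\pm1\}$, with $q(0)=\pm1$, and with a zero of order at least $k$ at $1$. For $0\le u<1$, the geometric series and Taylor's theorem give
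$$
|q(u)|\le\frac1{1-u},\qquad|q(u)|\le\frac{K^{k+1}(1-u)^k}{k!},\qquad|q(u)|\ge\frac12\ \text{ if }u\le\frac13. \tag{5}
$$

Let $r=\lceil\beta\rceil+3$. For $i\ge1$, write $Q_i(u)=u^i(1-u)^rq(u)^2=\sum_jq_{ij}u^j$. Then
$$
A_i:=\int_0^\infty Q_i(e^{-t})\,t^{-\beta-1}dt=\Gamma(-\beta)\sum_jq_{ij}\,j^\beta. \tag{6}
$$
Indeed, $\int_0^\infty Q_i(e^{-t})t^{s-1}dt=\Gamma(s)\sum_jq_{ij}j^{-s}$ for $\operatorname{Re}s>0$. The integral is holomorphic for $\operatorname{Re}s>-r$, and $-\beta$ is not a pole of $\Gamma$. So (6) follows by analytic continuation.

The sequence $A_i$ is positive and decreasing. From (5) and $(1-e^{-t})^{r-2}\le t^{\beta+1}$, we get $A_1\le1$ and $A_2\ge\gamma$, where $\gamma\in(0,1)$ depends only on $\beta$. We also get
$$
A_{4K}\le\frac{K^{2k+2}}{(k!)^2}\int_0^\infty t^{2k}e^{-4Kt}dt\le K4^{-k}.
$$
The Cauchy-Schwarz inequality gives $A_{i+1}^2\le A_iA_{i+2}$. Hence $A_{i+1}\ge\gamma A_i$ for all $i$.

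Set $i_1=1$, and let $i_{l+1}$ be the first index $i$ with $A_i\le A_{i_l}/2$. Then $A_{i_l}\ge(\gamma/2)^l$. Hence $i_D\le4K$ for $D=\lfloor ck\rfloor$ with $c$ small. Each of $A_{i_2},\dots,A_{i_D}$ is at most half its predecessor, so the $2^D$ subset sums of $A_{i_1},\dots,A_{i_D}$ are distinct.

Consider the coefficient vectors of the corresponding sums of the $Q_{i_l}$. They are supported in $\{1,\dots,7K\}$, have sum zero, and have $\ell^1$-norm at most $D2^rK^2\le K^3$. Such a vector is an integer combination of the edge vectors $\delta_{a_e}-\delta_{b_e}$, the coefficient of $e$ being the sum of the entries on one side of $e$. By (6), $\Phi$ therefore takes distinct values at $2^D$ integer points of $[-K^3,K^3]^E$.

Choose an integer $H$ with $K^4\le2^H<2K^4$, and let $\eta$ be uniform on $\{0,\dots,2^H-1\}^E$. The translates of a level set of $\Phi$ by these $2^D$ points are disjoint. Comparing with the box enlarged by $K^3$ on each side, we obtain
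$$
\sup_vP(\Phi(\eta)=v)\le2^{-D}(1+2/K)^{14K}\le e^{28}2^{-D}.
$$
The binary digits of $\eta$ are $H$ independent copies of $\xi$. Thus
$$P(\Phi(\xi)=v)^H\le P\big(\Phi(\eta)=(2^H-1)v\big)\le e^{28}2^{-D}.$$
Since $D\ge c\sqrt{K/\log K}$ and $H=O(\log K)$, the lemma follows. $\square$

**Theorem 6.1.** *For the discrete Student's family with $\nu>0$, $\beta>3/(\nu+1)$ and $\alpha=\beta-2/(\nu+1)$, the following hold.*

1. *For every $\beta$, $b_n=O(n^{1/(\nu+2)}\log n)$. If $\beta$ is an integer, then $b_n=O(\log n)$.*
2. *If $\beta$ is not an integer, then, for every $\varepsilon>0$, $b_n\ge n^{1/(2\nu+4)-\varepsilon}$ for all large $n$.*
3. *If the numbers $k^\beta$, with $k$ square-free, are linearly independent over $\mathbb Q$, then $b_n=\Theta(n^{1/(\nu+2)}\log n)$. This condition holds for every non-integer rational $\beta$, and for all but countably many $\beta$.*

**Proof:** Put $M=n^{1/(\nu+2)}$.

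**Part 1.** With probability $1-O(1/n)$, all observations have absolute value at most $n^{2/\nu}$. For integer $\beta$, the three sums defining $T$ are then integers of size at most $n^C$. This gives $b_n=O(\log n)$.

For general $\beta$, the expected number of cells with $N_x>M$ is at most $2M+1+\sum_{|x|>M}ng(x)/M=O(M)$. Hence, with probability at least $(1+\delta)/2$, the counts take at most $CM$ distinct positive values $k$. The statistic $T$ is determined by these $k$ and the integers $\sum_{x:N_x=k}x^r$, $r=0,1,2$. This list takes $O(M\log n)$ bits.

**Preparation for the lower bounds.** Under $P^*$, let the $N_x$ be independent Poisson variables with means $ng(x)$. Conditioning on $\sum_xN_x=n$ recovers $P$, so $P\le3\sqrt n\,P^*$.

Suppose that, after adding auxiliary random marks, we find a $\sigma$-field $\mathcal G$ and an event $\mathcal E\in\mathcal G$ with $P^*(\mathcal E^c)=o(n^{-1/2})$. Suppose also that, on $\mathcal E$, every value of $T_1$ has conditional probability at most $\rho$ given $\mathcal G$. Then $P(T\in\mathcal B)\le o(1)+3\sqrt n\,|\mathcal B|\rho$, and so
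$$
b_n\ge\log_2(1/\rho)-O(\log n). \tag{7}
$$

For integers $1\le j\le M$, define
$$
W_j=\mathbb Z\cap[j,j+\sqrt j],\qquad I_j=\{x\in\mathbb Z:x>\mu,\ j\le ng(x)\le j+\sqrt j\}.
$$
For large $n$, the set $I_j$ consists of consecutive integers, and
$$
|I_j|\ge cM/\sqrt j,\qquad P^*(N_x=k)\ge c/\sqrt j\quad(x\in I_j,\ k\in W_j). \tag{8}
$$
To see the first bound, extend $g$ to real $x>\mu$. It is decreasing, with $|g'/g|\le(\nu+1)/(x-\mu)$. Wherever $ng(x)\le2M$, we have $x-\mu\ge cM$, and so $|g'/g|\le C/M$. A decrease of $\log g$ by $\log(1+j^{-1/2})$ thus requires an interval of length at least $cM/\sqrt j$. The second bound follows from Stirling's formula.

**Part 2.** Fix a small $\eta>0$ and put $K=\lfloor M^{1-\eta}\rfloor$. Group the cells into pairs $(2i,2i+1)$, and let $\pi_i$ be the joint mass function of the two counts. If the counts are $(a,b)$, mark the pair with probability $\min\{1,\pi_i(b,a)/\pi_i(a,b)\}$, independently over pairs. The probability that the pair is marked and has counts $(a,b)$ is $\min\{\pi_i(a,b),\pi_i(b,a)\}$, which is symmetric in $a$ and $b$.

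Let $\mathcal G$ record the marks, the counts of the unmarked pairs, and the unordered counts of the marked pairs. Given $\mathcal G$, the denominator of $T_1$ is fixed. Its numerator is a constant plus $\sum_e\xi_e(a_e^\beta-b_e^\beta)$. Here $e$ runs over the marked pairs, $\{a_e,b_e\}$ are their counts, and the $\xi_e$ are independent fair bits.

Form a graph on the non-negative integers with an edge $\{a_e,b_e\}$ for each marked pair. Fix $j\le7K$ and a set $A\subset W_j$ with $1\le|A|=r\le|W_j|/2$. By (8), each pair inside $I_j$ joins $A$ to $W_j\setminus A$ with probability at least $cr/\sqrt j$. There are at least $cM/\sqrt j$ such pairs. The subgraph induced on $W_j$ is therefore disconnected with probability at most
$$
\sum_{r\ge1}|W_j|^r\exp(-crM/j)\le\exp(-cM^\eta).
$$
Let $\mathcal E$ be the event that all $7K$ of these subgraphs are connected. Then $P^*(\mathcal E^c)=o(n^{-1/2})$.

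Consecutive sets $W_j$ intersect, so on $\mathcal E$ their union has a spanning tree. We condition on the bits outside this tree and apply Lemma 6.1. By (7),
$$b_n\ge c\sqrt K/(\log K)^{3/2}-O(\log n).$$
Choosing $\eta$ small enough proves Part 2.

**Part 3.** Choose at least $c\sqrt M$ integers $j\in[M/2,M]$ that are more than $\sqrt M$ apart. The corresponding sets $I_j$ are disjoint, and so are the $W_j$. The number of elements of $W_j$ that are not square-free is at most
$$\sum_{p\le\sqrt{2j},\ p\text{ prime}}\big(|W_j|/p^2+1\big)\le0.46\,|W_j|+o(\sqrt j).$$
For each chosen $j$, we can therefore select a block of $\ell=\lfloor c\sqrt M\rfloor$ cells in $I_j$ and a set of $\ell$ square-free values in $W_j$. By (8), we can mark these cells independently, each with a fixed probability $\kappa>0$, so that the count of a marked cell is uniform on the $\ell$ values selected for its block.

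Call a marked cell *single* if no other marked cell of its block has the same count. The expected number of single cells in a block is $\ell\kappa(1-\kappa/\ell)^{\ell-1}\ge\kappa\ell/3$. There are at most $\ell$ of them. Hence a block has at least $\kappa\ell/6$ single cells with probability at least $\kappa/6$. The blocks are independent, so, for small $c$, the event $\mathcal E$ that this happens in at least $c\sqrt M$ blocks has probability at least $1-e^{-c\sqrt M}$.

Let $\mathcal G$ record the marks, the set of single cells, the set of their counts in each block, and the counts of all other cells. Given $\mathcal G$, the assignments of counts to single cells are independent uniform bijections, one for each block. All assignments give the same denominator of $T_1$. In the part of the numerator coming from single cells, the coefficient of $k^\beta$ is the position of the cell that receives $k$. These $k$ are distinct and square-free. By linear independence, different assignments give different values of $T_1$. On $\mathcal E$, we may thus take
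$$\rho=\big(\lceil\kappa\ell/6\rceil!\big)^{-c\sqrt M}\le\exp(-cM\log M).$$
Together with (7) and Part 1, this gives $b_n=\Theta(M\log n)$.

Finally, Lemma 3.1 with $F=\mathbb Q$ gives the independence condition for non-integer rational $\beta$. In general, there are countably many non-trivial finite rational combinations $\sum_kq_kk^\beta$. Each is an exponential sum in $\beta$ with finitely many real zeros. So the condition fails for only countably many $\beta$. $\square$

**Remark 6.1.** Take $\nu=3$, as in the simulations of [15] for the continuous model. For the discrete model, $T$ occupies $O(\log n)$ bits at $\beta=1$. At each of the values $0.85$, $0.86$, $0.88$, $0.91$, $0.96$ and $1.02$ selected there, it occupies $\Theta(n^{1/5}\log n)$ bits.

## 7 Concluding remarks

For discrete data, the fixed dimension of an LNRE-sufficient statistic does not guarantee a reduction of the sample. When $\beta>0$ is not an integer, no separating model on a finite set has a sufficient statistic that improves on the histogram to first order. Rao-Blackwellization then almost never changes a symmetric estimator. For the discrete Student's family, moving $\beta$ away from an integer raises the storage cost from $O(\log n)$ bits to a power of $n$.

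These results concern exact sufficiency, as defined in [6, 15], with the empirical mass function. They do not prevent one from approximating the minimum LNRE estimator from a rounded value of $\overline f/\overline h$. They also do not cover kernel estimates for continuous data, or $\beta\le0$. For an at most countable set of irrational $\beta$, Theorem 6.1 leaves a gap between the exponents $1/(2\nu+4)$ and $1/(\nu+2)$, which we have not closed.
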